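# Optimal Rates for Totally Asynchronous Stationary Momentum Methods on Quadratic Problems with Nonscalar Blocks

Claude

*Autonomous unpublished manuscript*

***Abstract*— We determine how much acceleration survives total asynchrony when each agent updates a nonscalar block of a strongly convex quadratic problem. The diagonal blocks of the Hessian have spectra in $[1,\kappa]$, and their normalized coupling is at most $r/\sqrt{\ln\kappa}$. The number and sizes of blocks are unrestricted, and old messages may be reordered and reused. The agents run a common constant-coefficient linear momentum method of any order, perform a fixed number of updates per computation, and transmit the iterates at which gradients are taken. For $r<\sqrt6$, the best achievable time constant is $\kappa^{1/\alpha+o(1)}$, with $\alpha\in(0,2)$ determined by $r$ through an explicit equation. A heavy ball method with several momentum terms attains this exponent. For $r>\sqrt6$ and large $\kappa$, every method in the class fails on some problem. The ordinary heavy ball method, including its double-update version, fails for $r>2$ and cannot improve on the exponent of gradient descent for $r<2$.**

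## I. Introduction

An algorithm is totally asynchronous if it converges without any bound on the delays in agents' computations and communications [1, Chapter 6]. Hustig-Schultz, Hendrickson, Hale, and Sanfelice [2] showed that the heavy ball method has this property when the Hessian is diagonally dominant, the momentum is small, and each computation consists of two updates. Later work treats Nesterov's method [3] and generalized momentum [4]. In all three papers, the proved contraction factor is no better than that of gradient descent with the same step size. The blocks in [2] are scalar, and nonscalar blocks are posed there as future work.

Nonscalar blocks give momentum a natural role, since a block can be ill conditioned even when it is weakly coupled to the others. We measure conditioning by $\kappa$ and coupling by a normalized block dominance ratio $\rho$. Exact block minimization converges for every $\rho<1$. For $\rho=0$, the heavy ball method has a time constant of order $\sqrt\kappa$ on quadratics. One might therefore expect acceleration for small fixed $\rho$.

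We show that the critical scale is instead $\rho=r/\sqrt{\ln\kappa}$, and we find the optimal exponent on that scale. Define

$$c(\alpha):=\frac{\phi-\sin\phi\cos\phi}{4\phi\sin^2\phi},\qquad \phi:=\frac{\pi\alpha}{2},\qquad 0<\alpha<2. \tag{1}$$

This function increases from $1/6$ to $\infty$, and $c(1)=1/4$. Over quadratic problems, the best time constant of a stationary momentum method is $\kappa^{1/\alpha+o(1)}$, where $r^2c(\alpha)=1$. Polynomial acceleration over $\kappa$ is thus possible exactly when $r<2$, although no heavy ball tuning provides it. For $2<r<\sqrt6$, the heavy ball method fails but slower methods with negative momentum converge. Beyond $\sqrt6$, no order and no tuning suffices.

The proof relates asynchronous convergence to the length of the centralized trajectory. Gupta, Balakrishnan, and Ramdas [5] showed that this length is $\Theta(\sqrt{\ln\kappa})$ for gradient descent on high-dimensional quadratics. We find the optimal leading constant over all stationary methods, at each rate exponent. The main new tool is an inequality between the coefficients of a power series and the area swept by its values (Lemma 4.8).

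Several other ingredients have precedents. Forcing divergence by reusing old values goes back to Chazan and Miranker [6], and our path length criterion is an analogue of the $\ell_1$ small-gain criterion [7]. Our algorithm discretizes Bode's constant-phase loop [8] by fractional differences [9]. Complex analysis gives delay-free lower bounds in [10], [11]. Restrictions on particular momentum schemes appear in [12] for asynchronous second order Richardson iteration and in [13] for a fixed delay of the full gradient. We know of no earlier optimal exponent for arbitrary-order momentum in the present setting.

Sections II and III define the methods and the problem. Section IV states and proves the results, and Section V evaluates them. The Appendix proves Lemma 4.8.

## II. Preliminaries

### A. Notation

We write $|\cdot|$ for the Euclidean norm and the induced matrix norm, $\mathrm i$ for the imaginary unit, and $\Gamma$ for the gamma function. We set $\Lambda:=\ln\kappa$. The letter $\nu$ denotes a probability measure on $[1,\kappa]$, and $\|\cdot\|_\nu$ is the norm of $L^2(\nu)$.

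The expansion $\sinh^{-2}x=4\sum_{n\ge1}ne^{-2nx}$ gives

$$\int_0^\infty\frac{\cosh\alpha x-1}{\sinh^2x}\,dx=\sum_{n\ge1}\frac{2\alpha^2}{4n^2-\alpha^2}=1-\phi\cot\phi .$$

Differentiating in $\alpha$ yields

$$c(\alpha)=\frac1{\pi^2}\int_0^\infty\frac{x^2}{\sinh^2x}\,\frac{\sinh\alpha x}{\alpha x}\,dx. \tag{2}$$

Hence $c$ is strictly increasing, and it extends continuously to $c(0)=1/6$.

### B. Stationary Momentum Methods

*Definition 2.1 (Method):* A method is a pair of coprime real polynomials $p(z)=\sum p_jz^j$ and $q(z)=\sum q_jz^j$ with $p(0)=1$ and $p(1)=q(0)=0$. Its iterates satisfy

$$\sum_j p_j\,x(t-j)+\sum_j q_j\nabla f(x(t-j))=0,\qquad t\ge1. \tag{3}$$

It starts from rest: at negative times, the iterate is $x(0)$ and the gradient is replaced by zero.

The heavy ball method has $p=(1-z)(1-\lambda z)$ and $q=\gamma z$, with $\gamma>0$ and $\lambda\ge0$. Nesterov's method, written in terms of its gradient evaluation points, also has the form (3). Define

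$$G_s(z):=\frac{sq(z)}{p(z)+sq(z)}=\sum_{t\ge1}h_t(s)z^t .$$

A method is *stable* if $p+sq$ has no zero in $|z|\le1$ for any $s\in[1,\kappa]$. Then the polynomials $h_t$ decay geometrically, uniformly on $[1,\kappa]$, and they sum to one.

Suppose the gradient at step $t$ is $A(x(t)-u(t))$, where $A$ is symmetric with spectrum in $[1,\kappa]$. For a stable method, generating functions give

$$x(t)=\sum_{j\ge1}h_j(A)\,u(t-j),\qquad u(t):=x(0)\ \text{ for } t<0. \tag{4}$$

Fix an integer $m\ge1$. For $g(z)=\sum_{t\ge1}g_tz^t$, put $\tilde g_t:=g_{m(t-1)+1}+\dots+g_{mt}$. Extracting every $m$th coefficient of $g(z)/(1-z)$ shows that

$$\tilde g(z):=\sum_{t\ge1}\tilde g_tz^{mt}=\sum_{\zeta^m=1}\frac{1-z^m}{m(1-\zeta z)}\,g(\zeta z). \tag{5}$$

The weights in (5) are polynomials bounded by one on the unit disc. At $z=1$, the weight for $\zeta=1$ equals one and the others vanish.

*Definition 2.2 (Path length):* The path length of a stable method is $P_m:=\sup_\nu\sum_{t\ge1}\|\tilde h_t\|_\nu$.

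This is the worst-case length of the polygon through every $m$th iterate, on quadratics with spectrum in $[1,\kappa]$ and initial distance one from the minimizer.

## III. Problem Statement

Agent $i\in\{1,\dots,N\}$ owns a block $x_i\in\mathbb R^{n_i}$. The objective is $f(x)=\frac12(x-x^*)^\top H(x-x^*)$, with $H$ symmetric.

*Assumption 3.1 (Block dominance):* For given $\kappa>1$ and $\rho\in(0,1)$, and for each $i$,

$$I\preceq H_{ii}\preceq\kappa I,\qquad \sum_{j\ne i}|B_{ij}|\le\rho,\qquad B_{ij}:=-H_{ii}^{-1/2}H_{ij}H_{jj}^{-1/2}.$$

This assumption implies $H\succ0$. For scalar blocks, the coupling condition is the diagonal dominance of [2] after rescaling to unit diagonal. In general, it makes exact block minimization a $\rho$-contraction in the norm $\|x\|:=\max_i|H_{ii}^{1/2}x_i|$. Let $\mathcal F(\kappa,\rho)$ be the class of these objectives, over all $N$ and all block sizes.

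*Problem 1:* Determine when some method converges on all of $\mathcal F(\kappa,\rho)$ under total asynchrony, and find the best rate. Its order and coefficients may depend on $\kappa$ and $\rho$. $\triangle$

We proceed in three steps. First, we reduce convergence to a condition on path length. Next, we construct fast methods with short paths. Finally, we show that no equally fast method has asymptotically shorter paths.

## IV. Asynchronous, Multi-Update Momentum

### A. Modeling

Agent $i$ has computation events at times $k\in K^i\subset\mathbb N$. At time $k$, its copy of block $j$ is the value that agent $j$ held at a time $\tau^i_j(k)\in\{0,\dots,k\}$.

**Algorithm 1** Asynchronous, $m$-Update Momentum

1. Each agent $i$ starts from rest at $x_i(0)$.
2. At each $k\in K^i$, agent $i$ performs $m$ steps of (3) on its own block. It evaluates $\nabla_if$ at its own latest iterate and its copies of the other blocks. The copies stay fixed during the event.
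3. Agent $i$ then sends its latest iterate.

With $m=2$ and the heavy ball method, this is the algorithm of [2] with nonscalar blocks and no projection.

*Assumption 4.1 (Total asynchrony [1]):* Each $K^i$ is infinite, and $\tau^i_j(k)\to\infty$ as $k\to\infty$.

As in [1], the maps $\tau^i_j$ need not be monotone, so our operation cycles also wait for old values to expire. Set $k_0=0$. Let $k_{n+1}$ be the first time such that every agent has an event in $[k_n,k_{n+1})$ and every copy used from time $k_{n+1}$ onward was produced at or after $k_n$. Put $\mathrm{ops}(k)=n$ for $k\in[k_n,k_{n+1})$.

*Definition 4.2:* A method *tolerates* $(\kappa,\rho)$ if all iterates of Algorithm 1, including intermediate ones, converge to the minimizer for every $f\in\mathcal F(\kappa,\rho)$, every initial point, and every execution satisfying Assumption 4.1. It has *time constant* $T\ge1$ if, moreover, each iterate $x_i$ computed at time $k$ satisfies

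$$|H_{ii}^{1/2}(x_i-x_i^*)|\le Ce^{-\mathrm{ops}(k)/T}\,\|x(0)-x^*\|, \tag{6}$$

where $C$ may depend on $f$ and the method. Let $T_m^*(\kappa,\rho)$ be the infimum of these time constants over all methods.

Taking one agent with a scalar block shows that a tolerant method has $h_t(s)\to0$ for every $s\in[1,\kappa]$. By coprimality, each zero of $p+sq$ is a pole of $G_s$, so the method is stable. In the same way, (6) implies

$$p(z)+sq(z)\ne0\qquad\text{for } |z|<e^{1/(mT)},\ s\in[1,\kappa]. \tag{7}$$

### B. Optimal Convergence Rate of Algorithm 1

*Theorem 4.3: (Optimal exponent) Fix $m\ge1$ and $r>0$, and let $\rho=r/\sqrt{\ln\kappa}$.*

1. *If $r<\sqrt6$ and $\alpha\in(0,2)$ solves $r^2c(\alpha)=1$, then $T_m^*(\kappa,\rho)=\kappa^{1/\alpha+o(1)}$ as $\kappa\to\infty$. The methods (9) below attain this exponent, with $C=1/\rho$ in (6).*
2. *If $r>\sqrt6$, then for all large $\kappa$ no method tolerates $(\kappa,\rho)$.*

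*Theorem 4.4: (Heavy ball) In the same setting, consider only heavy ball methods with $\gamma>0$ and $\lambda\ge0$. If $r<2$, their best time constant is $\kappa^{1+o(1)}$. If $r>2$, then for all large $\kappa$ none of them tolerates $(\kappa,\rho)$.*

The class $\mathcal F(\kappa,\rho)$ grows with $\rho$. Hence, for any fixed $\rho>0$, every method fails once $\kappa$ is large. Likewise, $T_m^*\le\kappa^{1/2+o(1)}$ holds if and only if $\rho=o(1/\sqrt{\ln\kappa})$.

*Scope:* The lower bounds concern Algorithm 1 under Assumptions 3.1 and 4.1. They do not cover in-order delivery, time-stamped messages, block preconditioning, or $m$ growing with $\kappa$. Nor do they cover schemes whose successive updates read different transmitted quantities, as in [3], [4]. They do not contradict [2], which assumes entrywise dominance.

### C. Path Length and Asynchronous Convergence

Use the scaled errors $y_i:=H_{ii}^{1/2}(x_i-x_i^*)$. Then $H_{ii}^{1/2}\nabla_if=H_{ii}(y_i-u_i)$, where the *input* $u_i=\sum_{j\ne i}B_{ij}y_j$ is formed from agent $i$'s copies. Therefore (4) holds for $y_i$ with $A=H_{ii}$, where $t$ counts agent $i$'s own steps.

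*Proposition 4.5:* Suppose a stable method satisfies

$$\rho\,\sup_\nu\sum_{t\ge1}a^{-t}\|h_t\|_\nu\le1 \tag{8}$$

for some $a\in[e^{-1},1)$. Then (6) holds for every $m$, with $C=1/\rho$ and $T=1/\ln(1/a)$.

*Proof:* Let $D=\|x(0)-x^*\|$. We show by induction in time that inputs used in cycle $n$ have norm at most $Da^n$, and that iterates produced in cycle $n$ have norm at most $Da^{n+1}/\rho$.

A copy used in cycle $n$ was produced in cycle $n-1$ or later, or is an initial value if $n=0$. Its norm is at most $Da^n/\rho$, which gives the input bound.

Every agent computes in every cycle. For an iterate produced in cycle $n$, the $j$th input in (4) therefore has norm at most $Da^{n+1-j}$. For a unit vector $v$, we have $|h_j(H_{ii})v|=\|h_j\|_\nu$, where $\nu$ is the spectral measure of $v$. Taking the inner product of (4) with $v$ and applying (8) gives the iterate bound. ∎

*Proposition 4.6:* If a stable method has $\rho P_m>1$, then it has an unbounded execution satisfying Assumption 4.1 on some $f\in\mathcal F(\kappa,\rho)$.

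*Proof:* *The objective.* By continuity and geometric decay, there is a measure $\nu$, uniform on a finite list $s_1,\dots,s_n$, with $\rho\sum_t\|\tilde h_t\|_\nu>1$. Put

$$A=\mathrm{diag}(s_1,\dots,s_n)\otimes I_d,\qquad P(v)=\sum_t|\tilde h_t(A)v| .$$

For a uniformly random unit vector $v$, the squared norms of its $n$ parts tend to $1/n$ in probability as $d\to\infty$. We can thus fix $d$ and $\vartheta>1$ with $\rho\,\mathbb EP(v)>\vartheta$.

Take many independent Haar orthogonal matrices together with their transposes. The uniform law of large numbers yields a list $Q_1,\dots,Q_\Delta$, invariant under transposition, such that for all unit vectors $v,v'$,

$$\frac\rho\Delta\sum_lP(Q_lv)>\vartheta,\qquad \sum_l|\langle Q_lv,v'\rangle|>0 .$$

Use two groups of $\Delta$ agents, with $H_{ii}=A$ and no coupling within a group. For $i$ in the first group and $j$ in the second, set $B_{ij}=B_{ji}^\top=(\rho/\Delta)Q_{i+j}$, with indices modulo $\Delta$. Assumption 3.1 holds. For every agent $i$, the nonzero matrices $B_{ij}^\top$ run through the list $(\rho/\Delta)Q_l$.

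*The execution.* We use finite phases. Let $S_j$ be the set of values held by agent $j$ during one phase. In the next phase, agent $i$ can be given any sequence of inputs from the finite set $U_i=\sum_jB_{ij}S_j$. Define the width $\mathrm{wd}_U(v):=\max_{u,u'\in U}\langle v,u-u'\rangle$. Then

$$\mathrm{wd}_{U_i}(v)=\sum_j\mathrm{wd}_{S_j}(B_{ij}^\top v).$$

Start all agents at the same unit vector $e$, and let them use only initial copies during the first phase. They all receive the same constant input, of norm at most $\rho<1$, and so eventually reach a common value $e'\ne e$. Hence $\mathrm{wd}_{U_i}(v)\ge W|v|$ for all $i$ and $v$, with some $W>0$.

Suppose this width bound holds after some phase. In the next phase, feed agent $i$ all words of length $M$ over $U_i$ in succession, one letter per event. By (4), its new set $S_i'$ contains a point within $o(1)$ of each sum $\sum_{t\le M}\tilde h_t(A)u_t$ with $u_t\in U_i$. The error is uniform as $M\to\infty$, because all earlier inputs lie in a finite set independent of $M$. Thus

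$$\mathrm{wd}_{S_i'}(v)\ge WP(v)-o(1)|v| .$$

For large $M$, the next input sets therefore have widths at least $\vartheta W|v|$.

Repeating this construction makes the iterates unbounded. Each phase uses only values from the preceding phase, so Assumption 4.1 holds. ∎

The initial error in this proof can be scaled arbitrarily. Projecting onto a product of compact convex sets with $x^*$ in its interior, as allowed in [2], therefore leaves the minimizer unstable.

### D. A Heavy Ball Method of Fractional Order

Given $\alpha\in(0,2)$, a small $\eta>0$, and an integer $n\ge2$, set $\gamma=\eta/\kappa$ and $\theta=1-(\eta\gamma)^{1/\alpha}$. Consider

$$\begin{aligned}x(t+1)&=x(t)-\gamma\nabla f(x(t))+\sum_{j=1}^{n-1}\lambda_j\big(x(t+1-j)-x(t-j)\big),\\ \lambda_j&:=\sum_{l=j+1}^n\binom\alpha l(-\theta)^l .\end{aligned} \tag{9}$$

The weights $\lambda_j$ are positive for $\alpha>1$, zero for $\alpha=1$, and negative for $\alpha<1$.

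*Proposition 4.7:* Suppose $r^2c(\alpha)<1$ and $\rho=r/\sqrt\Lambda$. There is $\eta>0$ such that, for all large $\kappa$ and all sufficiently large $n$ depending on $\kappa$, the method (9) satisfies (6) with $C=1/\rho$ and $T\le2(\kappa/\eta^2)^{1/\alpha}$.

*Proof:* The function $K(z)=z(1-z)^{-\alpha}$ satisfies $\mathrm{Re}(zK'/K)>1-\alpha/2>0$ on the unit disc. It is therefore starlike, and in particular injective.

Fix $\psi\in(\phi,\pi)$. Near $z=1$ we have $|\arg K|<\psi$, and elsewhere $K$ is bounded. For small $\sigma>0$, the function

$$D_\sigma(z):=\frac{\sigma K(z)}{1+\sigma K(z)}=\sum_{t\ge1}d_t(\sigma)z^t$$

is thus analytic and injective on the disc. Its image lies in the union of a disc of radius $O(\sigma)$ and the image of the sector $|\arg v|<\psi$ under $v\mapsto v/(1+v)$. The latter consists of two circular segments on the chord $[0,1]$, of total area $(\psi-\sin\psi\cos\psi)/(2\sin^2\psi)$. The image of $D_\sigma$ has area $\pi\sum_t t\,d_t(\sigma)^2$. Letting $\psi\downarrow\phi$ gives

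$$\limsup_{\sigma\downarrow0}\sum_t t\,d_t(\sigma)^2\le\alpha\,c(\alpha). \tag{10}$$

First take $n=\infty$. Then $p(z)=(1-\theta z)^\alpha-\eta\gamma z$ and $q(z)=\gamma z$, so for large $\kappa$,

$$G_s(z)=\frac{s}{s-\eta}\,D_\sigma(\theta z),\qquad \sigma=\frac{\gamma(s-\eta)}\theta\in(0,2\eta].$$

With $a=\sqrt\theta$, the Cauchy–Schwarz inequality gives

$$\Big(\sum_ta^{-t}\|h_t\|_\nu\Big)^2\le\frac1{(1-\eta)^2}\Big(\sum_t\frac{\theta^t}t\Big)\sup_{0<\sigma\le2\eta}\sum_t t\,d_t(\sigma)^2 .$$

Here $\sum_t\theta^t/t=\alpha^{-1}\ln(\kappa/\eta^2)$. By (10), inequality (8) holds strictly for small fixed $\eta$ and all large $\kappa$.

As $n\to\infty$, the polynomials $p$ of (9) converge uniformly on $|z|\le\theta^{-3/4}$. On this disc, the limiting $p+sq$ has no zero for $s\in[1,\kappa]$. Hence $G_s$ converges there uniformly in $s$ and $z$. Since $\theta^{-3/4}>1/a$, Cauchy's estimates show that stability and (8) persist for large finite $n$. Proposition 4.5 gives $T\le2/(1-\theta)$. ∎

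### E. The Matching Lower Bound

For $g$ analytic near the closed unit disc with $g(0)=g(1)=0$, define

$$\mathcal A(g):=\mathrm{Im}\int_0^1\overline g\,g'\,dz,\qquad J(g):=\int_0^1\frac{|g(z)|^2}{z\ln(1/z)}\,dz .$$

Thus $\mathcal A(g)$ is twice the signed area swept by $g$ on $[0,1]$. Also put $L(x):=\sum_{n\ge1}x/(n^2+x^2)$.

*Lemma 4.8 (Area inequality):* Let $g$ be as above, and let $F(z)=\sum_{t\ge1}F_tz^t$ be analytic near the closed unit disc. Suppose $|g|\le1$ and $|F'-g'|\le K$ on $[0,1]$. Then for every $\omega>0$, with $\beta=\omega L(\omega)$,

$$|\Gamma(1+\mathrm i\omega)|\sum_t|F_t|\ge(1+\beta)|\mathcal A(g)|-\beta\omega J(g)-(1+4\beta)K\sqrt{J(g)} .$$

*Proposition 4.9:* Fix $m$. As $\kappa\to\infty$, the bound $P_m^2\ge(c(\alpha)-o(1))\Lambda$ holds uniformly over each of the following classes:

- (a) all stable methods, with $\alpha=0$;
- (b) all methods satisfying (7) with $T=\kappa^{1/\alpha}$, for fixed $\alpha\in(0,2)$;
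- (c) all stable heavy ball methods, with $\alpha=1$.

*Proof:* *Step 1: Fourier expansion in $\ln s$.* Let $\ell=\Lambda-\sqrt\Lambda$ and

$$w=\Lambda^{-1/2}\,\mathbf 1_{[0,\sqrt\Lambda]}*\mathbf 1_{[0,\ell]} .$$

This trapezoid is supported on $[0,\Lambda]$, equals one on $[\sqrt\Lambda,\ell]$, and has ramps of slope $\pm\Lambda^{-1/2}$. Its translates by $\ell\mathbb Z$ sum to one.

Let $\nu$ be the law of $e^y$ when $y$ has density $w/\ell$. For $\xi\in(2\pi/\ell)\mathbb Z$, put $\Psi(y)=w(y)e^{\mathrm i\xi y}$. Parseval's identity for the periodization of $w(y)h(e^y)$, followed by Jensen's inequality, gives

$$\sum_\xi\Big|\int\Psi(y)h(e^y)\,dy\Big|^2\le\ell^2\|h\|_\nu^2 .$$

By Minkowski's inequality and conjugate symmetry,

$$P_m^2\ge\frac2{\ell^2}\sum_{\xi>0}S(\xi)^2,\qquad S(\xi):=\sum_t\Big|\int\Psi(y)\tilde h_t(e^y)\,dy\Big| . \tag{11}$$

Restrict $\xi$ to a fixed compact subinterval of $(0,\infty)$. Constants below depend only on that interval, $m$, and $\alpha$.

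*Step 2: A function independent of the method.* On the Riemann sphere minus $[-\kappa,-1]$, define the analytic function

$$\Phi(R):=\int\Psi(y)\,\frac{e^y}{e^y+R}\,dy .$$

It vanishes at $\infty$, and also at $0$ because $\int\Psi=0$.

For $R=e^{v+\mathrm i\psi}$ with $|\psi|<\pi$, write $(1+e^{\mathrm i\psi-t})^{-1}=\mathbf 1_{t>0}+\varrho(t)$. Then $|\varrho(t)|\le(e^{|t|}-1)^{-1}$, and direct integration gives $\int\varrho=-\mathrm i\psi$. Consequently,

$$\Phi(R)=\int_v^\infty\Psi-\mathrm i\psi\Psi(v)+\int\big(\Psi(v+t)-\Psi(v)\big)\varrho(t)\,dt .$$

Integration by parts gives $\int_v^\infty\Psi=-\Psi(v)/(\mathrm i\xi)+O(\Lambda^{-1/2})$, since $w'$ is constant on each ramp. Also, $\Psi(v+t)=\Psi(v)e^{\mathrm i\xi t}+O(|t|\Lambda^{-1/2})$. Therefore

$$|\Phi(R)|\le C\big(w(\ln|R|)+\Lambda^{-1/2}\big), \tag{12}$$

and this bound extends by continuity to the whole domain of $\Phi$.

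Now take $\psi=0$. The derivative of $(1+e^{-t})^{-1}$ is the logistic density, whose Fourier transform is $\pi\xi/\sinh\pi\xi$. Moreover, $\frac d{dv}\Phi(e^v)$ is minus the convolution of $\Psi$ with this density. With $b=\pi/\sinh\pi\xi$, the same expansion of $\Psi$ gives

$$\Phi(e^v)=\mathrm ib\,\Psi(v)+O(\Lambda^{-1/2}),\qquad \frac d{dv}\Phi(e^v)=-\xi b\,\Psi(v)+O(\Lambda^{-1/2}). \tag{13}$$

The derivative has $L^1$ norm $O(1)$ outside $[0,\Lambda]$.

*Step 3: Every stable method sweeps the same area.* Let $R(z)=p(z)/q(z)$, so that $G_s=s/(s+R)$. By stability, $R$ omits $[-\kappa,-1]$ on the closed unit disc. Also, $R(0)=\infty$ and $R(1)=0$. By (12) and (13), there is $M=b+O(\Lambda^{-1/2})$ such that

$$g(z):=\frac{\Phi(R(z))}M=\frac1M\int\Psi(y)\,G_{e^y}(z)\,dy$$

satisfies $|g|\le1$ on $[0,1]$. Furthermore, $g(0)=g(1)=0$, $|g|\le C$ on the disc, and $S(\xi)=M\sum_t|\tilde g_t|$.

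For $z\in[0,1]$, the point $R(z)$ moves from $\infty$ to $0$ within the arc $(\mathbb R\cup\{\infty\})\setminus[-\kappa,-1]$. The integral of $\overline\Phi\,d\Phi$ along a path in this arc depends only on the endpoints. Evaluating it along the positive axis with (13) gives

$$|\mathcal A(g)|=\xi\Lambda+O(\sqrt\Lambda). \tag{14}$$

By (5), $|\tilde g-g|\le C|1-z|$ on the disc. Cauchy's estimate on the disc of radius $1-z$ about $z$ then gives $|\tilde g'-g'|\le C$ on $[0,1]$.

*Step 4: Bounds on $J$.* We claim that in cases (b) and (c),

$$J(g)\le\Lambda/\alpha+O(1). \tag{15}$$

In case (b), (7) and (12) bound $g$ on $|z|<e^{1/(mT)}$. The Schwarz lemma at $0$ and at $1$ gives

$$|g(z)|\le\min\{1,\ Cz,\ CT(1-z)\}\qquad\text{on }[0,1].$$

Integration yields $J(g)\le\ln T+O(1)$.

In case (c), stability forces $\lambda<1$. Then $R=(1-z)(1-\lambda z)/(\gamma z)$ is positive on $(0,1)$, and

$$-\frac{d}{dz}\ln R\ge\frac1{z(1-z)}\ge\frac1{z\ln(1/z)} .$$

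The Schwarz lemma for $\Phi$ at $0$ and at $\infty$ gives $|g|\le\min\{1,CR,C\kappa/R\}$. Changing variables to $\ln R$ yields $J(g)\le\Lambda+O(1)$.

*Step 5: Conclusion.* In cases (b) and (c), apply Lemma 4.8 with $F=\tilde g$ and $\omega=\alpha\xi$. By (14) and (15),

$$|\Gamma(1+\mathrm i\alpha\xi)|\sum_t|\tilde g_t|\ge\xi\Lambda-O(\sqrt\Lambda).$$

The same inequality holds in case (a), since $\sum_t|\tilde g_t|\ge\int_0^1|\tilde g'|\ge|\mathcal A(g)|-C$. Using $|\Gamma(1+\mathrm ix)|^2=\pi x/\sinh\pi x$, we obtain

$$S(\xi)^2\ge(1-o(1))\,\Lambda^2\Big(\frac{\pi\xi}{\sinh\pi\xi}\Big)^2\frac{\sinh\pi\alpha\xi}{\pi\alpha\xi},$$

where the last factor is one if $\alpha=0$. Substitution in (11) gives a Riemann sum of mesh $2\pi/\ell$. Let $\kappa\to\infty$, and then let the interval of frequencies exhaust $(0,\infty)$. By (2), $\liminf P_m^2/\Lambda\ge c(\alpha)$. ∎

### F. Proofs of the Theorems

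*Proof of Theorem 4.3:* By Proposition 4.6, a tolerant method has $\rho P_m\le1$. If $r>\sqrt6$, this contradicts Proposition 4.9(a) for large $\kappa$.

Now let $r<\sqrt6$ and $0<\alpha'<\alpha<\alpha''<2$. Proposition 4.7 gives $T_m^*=O(\kappa^{1/\alpha'})$. A method with time constant at most $\kappa^{1/\alpha''}$ would satisfy (7). For large $\kappa$, Proposition 4.9(b) would then give $\rho^2P_m^2\ge r^2c(\alpha'')-o(1)>1$, which is impossible. Let $\alpha'$ and $\alpha''$ tend to $\alpha$. ∎

*Proof of Theorem 4.4:* For $r>2$, combine Propositions 4.6 and 4.9(c). For $r<2$, Proposition 4.7 with $\alpha=1$ gives $T=O(\kappa)$ at $\lambda=0$. It remains to show that every tolerant tuning has $T=\Omega(\rho\kappa)$.

Stability gives $\lambda<1$ and $\gamma\kappa<4$. Take $s=c_0\kappa$, where $c_0>0$ is small and depends only on $m$. On the unit circle,

$$\gamma R(e^{\mathrm i\psi})=-(1+\lambda)(1-\cos\psi)-\mathrm i(1-\lambda)\sin\psi .$$

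Choose the small angle $\psi>0$ with $(1+\lambda)(1-\cos\psi)=\gamma s$, and put $z=e^{\mathrm i\psi}$. Then $|G_s(z)|\ge\sqrt{\gamma s/2}/(1-\lambda)$.

For small $c_0$, the weight of $\zeta=1$ in (5) has modulus at least $1/2$, and $|G_s(\zeta z)|\le1$ for $\zeta\ne1$. Since $|\tilde G_s(z)|\le P_m\le1/\rho$, we conclude that

$$\sqrt{\gamma\kappa}\le C(1-\lambda)/\rho .$$

Thus $\varepsilon:=2\gamma/(1-\lambda)$ satisfies $\varepsilon\le4C/(\rho\kappa)$, and $\varepsilon\le(1-\lambda)/2$ for large $\kappa$. The characteristic polynomial at $s=1$ is $(x-1)(x-\lambda)+\gamma x$. It is positive at $x=1$ and negative at $x=1-\varepsilon$, so it has a root between them. By (7), $e^{-1/(mT)}\ge1-\varepsilon$, and hence $T=\Omega(\rho\kappa)$. ∎

## V. Numerical Example

The following values come from (1). They describe the limit $\kappa\to\infty$ and are not simulation results.

| $\alpha$ | $c(\alpha)$ | $r=c(\alpha)^{-1/2}$ | Optimal exponent | Heavy ball exponent |
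|---|---|---|---|---|
| $5/3$ | $1+\frac{3\sqrt3}{10\pi}$ | $0.926$ | $3/5$ | $1$ |
| $3/2$ | $\frac12+\frac1{3\pi}$ | $1.284$ | $2/3$ | $1$ |
| $4/3$ | $\frac13+\frac{\sqrt3}{8\pi}$ | $1.577$ | $3/4$ | $1$ |
| $1$ | $\frac14$ | $2$ | $1$ | not decided |
| $1/2$ | $\frac12-\frac1\pi$ | $2.346$ | $2$ | fails |

For $\alpha=3/2$, the weights in (9) approach $\frac12,\frac18,\frac1{16},\dots$ as $n\to\infty$ and $\theta\to1$. For $\alpha=1/2$, they approach $-\frac12,-\frac38,-\frac5{16},\dots$.

## VI. Conclusion

For quadratic problems with nonscalar blocks and coupling $r/\sqrt{\ln\kappa}$, we found the optimal rate exponent of totally asynchronous stationary momentum methods for $r<\sqrt6$. For $r>\sqrt6$ and large $\kappa$, none converges on the whole class. Two questions remain open: the least memory needed to attain the optimal exponent, and whether that exponent is attainable for nonquadratic or constrained problems.

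## Appendix: Proof of Lemma 4.8

The function $L(x)=\frac\pi2\coth\pi x-\frac1{2x}$ is positive and increasing for $x>0$. Fix $\omega>0$ and $\beta=\omega L(\omega)$.

*Lemma A.1:* There is a real random variable $Y$ such that

$$V(u):=\mathbb E[e^{-\mathrm iuY}]\,\frac{\Gamma(1+\mathrm i\omega)}{\Gamma(1+\mathrm i(\omega+u))}$$

satisfies $|V|\le1+4\beta$ and

$$(\omega+u)\big(\mathrm{Re}\,V(u)-1\big)\ge\beta u\qquad\text{for all }u\in\mathbb R. \tag{16}$$

*Proof:* Put $\delta=1/(2\beta)$, $a_n=n/(n^2+\omega^2)$, and $b_n=\omega/(n^2+\omega^2)$. Let $E_n$ be independent exponential variables of mean one. Independently, let $Z$ have density

$$\frac{1+\delta}{\pi\delta}\Big(\frac1{1+y^2}-\frac1{(1+\delta)^2+y^2}\Big).$$

Its characteristic function is $\big((1+\delta)e^{-|u|}-e^{-(1+\delta)|u|}\big)/\delta$. With Euler's constant $\gamma_E$, set

$$Y=\gamma_E+\sum_n(a_nE_n-1/n)+Z\sum_nb_nE_n .$$

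Both series converge almost surely, since $\sum a_n^2$, $\sum|a_n-1/n|$, and $\sum b_n$ are finite. Write $\omega'=\omega+u$ and

$$v_n=\frac{|u|b_n}{1+(b_n+\mathrm ia_n)u}=\frac{\omega|u|}{(n-\mathrm i\omega)(n+\mathrm i\omega')},\qquad \Pi_u(s)=\prod_n\frac1{1+sv_n}.$$

By the Weierstrass product, the ratio of gamma functions in $V$ equals $e^{\mathrm i\gamma_Eu}\prod_n(1+(b_n+\mathrm ia_n)u)e^{-\mathrm iu/n}$. Averaging first over $Z$ and then over the $E_n$ gives

$$V(u)=\begin{cases}\big(1+\delta-\Pi_u(\delta)\big)/\delta,&u\ge0,\\ \big((1+\delta)\Pi_u(2)-\Pi_u(2+\delta)\big)/\delta,&u<0.\end{cases}$$

Let $x=|u|/\omega$.

*Case 1: $u\ge0$.* Each $v_n$ has nonnegative real part, and partial fractions give

$$\sum_n\mathrm{Re}\,v_n=\omega u\,\frac{L(\omega)+L(\omega')}{\omega+\omega'}\ge\frac{2\beta x}{2+x}.$$

Hence $|\Pi_u(\delta)|\le(1+\delta\sum\mathrm{Re}\,v_n)^{-1}\le(2+x)/(2+2x)$. This gives $\mathrm{Re}\,V(u)-1\ge\beta x/(1+x)$, which is (16). We also obtain

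$$|V(u)|\le1+\beta\Big(3+\frac1{1+x}\Big),\qquad |V(u)-1|\le\sum_n|v_n|\le\beta x . \tag{17}$$

The second estimate uses $|1-\prod z_n|\le\sum|1-z_n|$ for $|z_n|\le1$.

In the remaining cases $u<0$, and (16) reads $(1-x)(\mathrm{Re}\,V(u)-1)\ge-\beta x$. The product formulas give

$$V(u)=\Pi_u(2)\,\overline{V(|u|)},\qquad \Pi_u(2)=\prod_n\frac{1-b_n|u|-\mathrm ia_n|u|}{1+b_n|u|-\mathrm ia_n|u|}.$$

The $n$th factor has modulus $|n+\mathrm i(1-x)\omega|/|n+\mathrm i(1+x)\omega|$. Consequently,

$$|\Pi_u(2)|=\exp\Big(-\int_{|1-x|\omega}^{(1+x)\omega}L\Big)\le1,\qquad |1-\Pi_u(2)|\le2\beta x. \tag{18}$$

In particular, $|V|\le1+4\beta$ on all of $\mathbb R$.

*Case 2: $u<0$ and $x>1$.* The integral in (18) is at least $\beta\min\{x,2\}$. Moreover,

$$\min\{x,2\}+\frac x{x-1}\ge3+\frac1{1+x},$$

because the left side is at least $4$ for $x\le2$ and equals $3+1/(x-1)$ otherwise. By (17) and $e^t\ge1+t$, we get $|V(u)|\le1+\beta x/(x-1)$. This implies (16).

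*Case 3: $u<0$ and $2/3\le x\le1$.* By (17) and (18), $|V(u)-1|\le3\beta x$. Since $1-x\le1/3$, (16) follows.

*Case 4: $u<0$ and $x<2/3$.* Here $\mathrm{Re}\,v_n>0$ and $|\tan\arg v_n|\le x/(2\sqrt{1-x})<1$. Thus $W=\sum_nv_nE_n$ lies in the sector $|\arg z|\le\pi/4$. We have $V(u)=\mathbb E\,\chi(W)$, where

$$\chi(z)=e^{-2z}(1+D),\qquad D=(1-e^{-\delta z})/\delta .$$

Let $z$ lie in this sector and put $\sigma=\mathrm{Re}\,z$. Then $|D|\le|z|\le\sqrt2\,\sigma$. Also $\mathrm{Re}\,D\le\sigma$, because

$$\cos(\delta\,\mathrm{Im}\,z)\ge1-(\delta\sigma)^2/2\ge(1-\delta\sigma)e^{\delta\sigma}.$$

Hence $|1+2D|^2\le1+4\sigma+8\sigma^2\le e^{4\sigma}$. Since $\chi'(z)=-e^{-2z}(1+2D+\delta D)$, it follows that $|\chi'(z)|\le1+\delta|z|$. Therefore $|\chi(z)-1|\le|z|+\delta|z|^2/2$.

By the Cauchy–Schwarz inequality,

$$Q:=\sum_n|v_n|\le\omega|u|\sqrt{\frac{L(\omega)L(\omega')}{\omega\omega'}}\le\frac{\beta x}{\sqrt{1-x}} .$$

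Finally, $\mathbb E|W|\le Q$ and $\mathbb E|W|^2\le2Q^2$, so

$$(1-x)|V(u)-1|\le(1-x)(Q+\delta Q^2)\le\beta x\big(\sqrt{1-x}+x/2\big)\le\beta x .$$

This proves (16). ∎

*Proof of Lemma 4.8:* Conjugating all coefficients if necessary, assume $\mathcal A(g)\ge0$. Substitute $z=\exp(-e^{-x})$, and write $\mathsf F(x)=F(z)$ and $\mathsf g(x)=g(z)$. Since $dz/dx=z\ln(1/z)$,

$$\|\mathsf g\|_2^2=J(g),\qquad \mathrm{Im}\int\overline{\mathsf g}\,\mathsf g'=\mathcal A(g),\qquad\|\mathsf F'-\mathsf g'\|_2\le K .$$

Use the Fourier transform $\hat{\mathsf g}(\eta)=\int\mathsf g(x)e^{-\mathrm i\eta x}dx$. The functions $\mathsf g$, $\mathsf g'$, and $\mathsf F'$ decay at least exponentially, so $\hat{\mathsf g}$ is integrable. Termwise integration gives

$$\widehat{\mathsf F'}(\eta)=\Gamma(1+\mathrm i\eta)\sum_tF_t\,t^{-\mathrm i\eta}.$$

With $Y$ from Lemma A.1, define $\varphi(x)=\mathbb E[e^{-\mathrm i\omega Y}\mathsf g(x+Y)]$. Then $|\varphi|\le1$, and Fourier inversion yields

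$$\Gamma(1+\mathrm i\omega)\sum_tF_t\,\overline{\varphi(\ln t)}=\frac1{2\pi}\int V(\eta-\omega)\,\widehat{\mathsf F'}(\eta)\,\overline{\hat{\mathsf g}(\eta)}\,d\eta .$$

The left side has modulus at most $|\Gamma(1+\mathrm i\omega)|\sum_t|F_t|$. Replacing $\mathsf F'$ by $\mathsf g'$ changes the right side by at most $(1+4\beta)K\sqrt{J(g)}$. After this replacement, (16) shows that its imaginary part is

$$\frac1{2\pi}\int\eta\,\mathrm{Re}\,V(\eta-\omega)\,|\hat{\mathsf g}|^2\,d\eta\ \ge\ \frac1{2\pi}\int\big((1+\beta)\eta-\beta\omega\big)|\hat{\mathsf g}|^2\,d\eta .$$

By Plancherel's identity, the last expression equals $(1+\beta)\mathcal A(g)-\beta\omega J(g)$. ∎

## References

[1] D. P. Bertsekas and J. N. Tsitsiklis, *Parallel and Distributed Computation: Numerical Methods*. Prentice Hall, 1989.

[2] D. M. Hustig-Schultz, K. Hendrickson, M. Hale, and R. G. Sanfelice, "A totally asynchronous block-based heavy ball algorithm for convex optimization," in *American Control Conference*, 2023.

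[3] E. Pond, A. Sebok, Z. Bell, and M. Hale, "Technical report: A totally asynchronous Nesterov's accelerated gradient method for convex optimization," arXiv:2406.10124, 2024.

[4] E. Pond, Y. Zhao, and M. Hale, "A distributed asynchronous generalized momentum algorithm without delay bounds," arXiv:2508.08218, 2025.

[5] C. Gupta, S. Balakrishnan, and A. Ramdas, "Path length bounds for gradient descent and flow," *Journal of Machine Learning Research*, vol. 22, 2021.

[6] D. Chazan and W. Miranker, "Chaotic relaxation," *Linear Algebra and its Applications*, vol. 2, pp. 199–222, 1969.

[7] M. A. Dahleh and Y. Ohta, "A necessary and sufficient condition for robust BIBO stability," *Systems & Control Letters*, vol. 11, pp. 271–275, 1988.

[8] H. W. Bode, *Network Analysis and Feedback Amplifier Design*. Van Nostrand, 1945.

[9] C. Lubich, "Discretized fractional calculus," *SIAM Journal on Mathematical Analysis*, vol. 17, pp. 704–719, 1986.

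[10] V. Ugrinovskii, I. R. Petersen, and I. Shames, "A robust control approach to asymptotic optimality of the heavy ball method for optimization of quadratic functions," arXiv:2305.06593, 2023.

[11] W. Wu, J. Chen, M. R. Jovanović, and T. T. Georgiou, "Tannenbaum's gain-margin optimization meets Polyak's heavy-ball algorithm," arXiv:2409.19882, 2024.

[12] E. Chow, A. Frommer, and D. B. Szyld, "Asynchronous Richardson iterations: Theory and practice," arXiv:2009.02015, 2020.

[13] M. Gürbüzbalaban, M. H. Rafi, N. S. Aybat, and W. U. Bajwa, "DREAM: Delay-resistant acceleration with momentum," arXiv:2610.37444, 2026.
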